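# Feasible solutions with guaranteed suboptimality for QP without tests, and the complexity of factorials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual gradient method stopped after a preset number of iterations executes a fixed list of arithmetic operations and maxima, and its output is in general infeasible. We study what any such *test-free* program can guarantee for a strictly convex quadratic program (QP) with fixed integer matrices of encoding length $L$ and a real right-hand side. Arithmetic is exact, constants are built from 1, and division by zero is forbidden.

First, one program of length polynomial in $L$ returns an exactly feasible, $\epsilon$-suboptimal solution for every $\epsilon>0$ and every strictly feasible right-hand side. Its length depends neither on $\epsilon$ nor on the Slater margin. Second, we determine the optimal length when all feasible right-hand sides must be served with relative suboptimality $\epsilon$. Up to a factor polynomial in $L$ and $\log(1/\epsilon)$, it is the cost of computing a nonzero multiple of an integer determined by the constraint matrices. Third, all QPs have polynomial-length programs for the exact optimum if and only if the Shub–Smale hypothesis on factorials is false. The same holds for mere feasibility on all feasible right-hand sides. Hence, if factoring is hard on average for circuits, guaranteed suboptimality is superpolynomially cheaper than optimality in this model.

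## 1 Introduction

In model predictive control and related applications, one QP is solved repeatedly with fixed matrices and a changing right-hand side. The time available is fixed in advance, and the constraints often express physical limits that must hold exactly. Primal-dual gradient methods are attractive there because they repeat the same simple operations whatever the data. Their iterates, however, generally become feasible only in the limit.

The paper *On feasible solutions with guaranteed suboptimality for QP* [FS] addresses this difficulty with two tests on the current active set. A linear program detects the exact optimum, and a cone program searches for a feasible solution of prescribed suboptimality. That work assumes a Slater point, gives no a priori iteration bound, and finds the suboptimal target cheaper in experiments. It suggests three questions. Can a feasible, $\epsilon$-suboptimal solution be guaranteed after a preset number of operations, with no test at all? Is the Slater point needed? Is suboptimality intrinsically cheaper than optimality?

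The usual a priori bounds allow a small constraint violation (Patrinos and Bemporad, 2014). Constraint tightening removes it, at a cost that grows as the Slater margin or $\epsilon$ shrinks (Giselsson and Rantzer, 2014; Rubagotti et al., 2014). Identification results for degenerate problems depend on the instance (Díaz et al., 2026). When branching is allowed, the exact optimum takes a number of operations polynomial in the size of the matrices alone (Granot and Skorin-Kapov, 1990; see also Cui et al., 2026).

Without branching, exact representations of the solution map are known whose size is governed by the number of affine pieces (Karg and Lucia, 2020; Lupu and Necoara, 2024). Polynomial-size programs exist for maximum flows (Hertrich and Sering, 2024), and recently for weighted matching and other 0/1 problems [VEF]. Those functions have integer slopes. The slopes of a QP solution map have denominators that change with the active set, and these denominators decide all three questions.

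We prove three main results.

1. Under Slater's condition, feasibility and any absolute suboptimality $\epsilon>0$ are obtained by a single test-free program of polynomial length (Theorem 1).
2. Without Slater's condition, we determine the optimal length for every constraint system, up to a polynomial factor (Theorem 2). The upper bound uses only the operations of the gradient method.
3. Polynomial-length programs for the exact optimum exist for all QPs exactly when factorials are ultimately easy in the sense of Shub and Smale (1995). The same is true of feasibility without Slater's condition (Theorem 3).

These theorems are unconditional. The superpolynomial bounds on length that follow from them are conditional, and proving them outright would give $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$.

Several ingredients come from elsewhere. Section 3 gives a continuous version of the decomposition of Frank and Tardos (1987). It serves to turn efficient algorithms into test-free programs, a principle that appears in [VEF] and for which we claim no priority. Lemma 5 adapts dyadic linear programming (Abdi et al., 2024). Lemma 7 combines piecewise linearization (Griewank, 2013) with the clearing of denominators that Alekseev et al. (2020) used to relate algebraic proofs to factorials.

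Section 2 sets up the problem and the model. Section 3 constructs the decomposition, and Section 4 proves the three theorems. Section 5 treats random constraint matrices, and Section 6 concludes.

**Notation.** $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ are the Euclidean, $\ell_1$ and maximum norms, and $\|y\|_R^2=y^TRy$. The matrix $A\oplus C$ is $A$ stacked on $C$, and $\mathbf 1$ is the all-ones vector. The symbol poly denotes a polynomial with absolute coefficients. The ring $\mathbb Z[1/D]$ consists of the rationals whose denominators divide a power of $D$.

## 2 Problem Statement and Fundamentals

### 2.1 Problem Statement

We consider

$$J^*(p)=\min_y\ J(y)=\tfrac12\|y\|_R^2\quad\text{s.t.}\quad Ay=b,\quad Cy\le d. \tag{1}$$

Here $y\in\mathbb R^{n_y}$. The matrices $R\succ0$, $A$ and $C$ are fixed and integer, with total encoding length $L$. The input is $p=b\oplus d\in\mathbb R^m$. We write $E=A\oplus C$, and denote the feasible set by $Y(p)$ and the optimizer by $y^*(p)$. Compactness, linear independence of the active constraints and strict complementarity are not assumed.

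**Definition 1.** The input $p$ is *feasible* if $Y(p)\neq\emptyset$. It is *strictly feasible* if some $y$ satisfies $Ay=b$ and $Cy<d$. As in [FS], an *$\epsilon$ primal solution* is a point $y\in Y(p)$ with $J(y)-J^*(p)\le\epsilon$.

### 2.2 The Primal-dual Gradient Method and Test-free Programs

The primal-dual gradient method for (1) is

$$\begin{aligned}\theta^{k+1}&=\theta^k+\alpha_\theta^k(Ay^k-b),\\ \lambda^{k+1}&=\max\{0,\lambda^k+\alpha_\lambda^k(Cy^k-d)\},\\ y^{k+1}&=-R^{-1}(A^T\theta^{k+1}+C^T\lambda^{k+1}).\end{aligned}\tag{2}$$

**Definition 2 (test-free program).** A test-free program is a list of instructions, each applying one of $+,-,\times,\div,\max$ to two operands. An operand is an input, the constant 1, or an earlier result. The *length* is the number of instructions. The program is *defined* at an input if no divisor is zero there.

The program is *max-affine* if every product has a factor computed without the inputs, and every divisor is a nonzero number computed without the inputs.

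A preset number of iterations of (2) with rational parameters is max-affine, with or without momentum. Max-affine programs are rational ReLU networks (Hertrich and Sering, 2024) in which the work of producing the weights is also counted. General test-free programs additionally cover adaptive rational step sizes and Newton steps with nonvanishing pivots. Minima and absolute values cost $O(1)$ instructions, and an $\ell$-bit rational constant costs $O(\ell)$.

**Definition 3 (ultimate complexity).** For an integer $D$, let $\tau(D)$ be the least number of operations $+,-,\times$ that produce $D$ from 1. Put

$$\tau^*(N)=\min\{\tau(D): D\text{ is a nonzero multiple of }N\}.$$

Factorials are *ultimately easy* if $\tau^*(k!)\le\mathrm{poly}(\log k)$.

The Shub–Smale hypothesis states that they are not. Shub and Smale (1995) proved that it implies $\mathrm P_{\mathbb C}\neq\mathrm{NP}_{\mathbb C}$.

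We use the following standard facts.

* **(F1)** Rational linear and convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). A cone given by rational inequalities is generated by integer vectors of polynomial encoding length (Schrijver, 1986).
* **(F2)** For an integer matrix $Q$ of rank $k$, one can compute in polynomial time a unimodular $U$ with $QU=[H\ \ 0]$, where $H$ has $k$ columns (Kannan and Bachem, 1979).
* **(F3)** For a rational lattice of rank $n$, the LLL algorithm computes in polynomial time a basis with the following property. If the lattice contains $k$ independent vectors of Euclidean norm at most $\rho$, the first $k$ basis vectors have norm at most $2^{(n-1)/2}\rho$ (Lenstra et al., 1982).
* **(F4)** A polynomial-time algorithm on inputs of a given length can be converted, in polynomial time, into a Boolean circuit.

### 2.3 KKT Conditions and Conformal Right-hand Sides

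Let $\mathcal H(B)$ be the set of integer vectors $h$, of the relevant dimension, with $\|h\|_1\le B$.

**Definition 4.** A vector $v$ *conforms* to $p$ if $h^Tp\ge0$ implies $h^Tv\ge0$ for all $h\in\mathcal H(B)$. It is *equivalent* to $p$ if $h^Tv$ and $h^Tp$ have the same sign ($+$, $0$ or $-$) for all $h\in\mathcal H(B)$.

**Lemma 1.** There is a power of two $B=2^{\mathrm{poly}(L)}$ such that the following hold for every feasible $p$.

(a) Every $v$ conforming to $p$ is feasible, and $y^*$ agrees with one linear map on all such $v$. Each coordinate of $y^*(v)$ is zero or has the sign of that coordinate of $y^*(p)$.

(b) If $p$ is strictly feasible and $v$ is equivalent to $p$, then $v$ is strictly feasible.

*Proof.* (a) By the KKT conditions and Carathéodory's theorem, there is a set $I$ of independent rows of $E$, tight at $y^*(p)$, such that $Ry^*(p)+E_I^Tz=0$ with $z\ge0$ on the rows from $C$. Define the linear maps

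$$z(v)=-(E_IR^{-1}E_I^T)^{-1}v_I,\qquad y(v)=-R^{-1}E_I^Tz(v).$$

Then $y(p)=y^*(p)$ and $E_Iy(v)=v_I$. Consider three conditions on $v$: that $y(v)\in Y(v)$, that $z(v)\ge0$ on the rows from $C$, and that $y(v)$ has the stated signs. They form a system of homogeneous linear inequalities with coefficients of length $\mathrm{poly}(L)$, and $p$ satisfies it. After clearing denominators, the normals lie in $\mathcal H(B)$ for large enough $B$. So every conforming $v$ satisfies the system, and the KKT conditions give $y(v)=y^*(v)$.

(b) Take $B$ so large that the cone $\{\theta\oplus\lambda: A^T\theta+C^T\lambda=0,\ \lambda\ge0\}$ has generators in $\mathcal H(B)$. By Motzkin's transposition theorem, $v$ is strictly feasible exactly when $h^Tv\ge0$ for all generators $h$, with strict inequality for those with $\lambda\neq0$. This condition depends only on signs. ∎

We fix this $B$ from now on.

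## 3 Test-free Conformal Decomposition Method (TFCDM)

In this section the real input $p$ is written as a nonnegative combination of short integer vectors that conform to it. A test-free program is continuous, so it cannot output the bits of these vectors. It can output the bits multiplied by a weight that vanishes wherever they change.

### 3.1 Packets

**Definition 5 (packet).** The packet $(\mu,\beta)$ with *weight* $\mu\ge0$ and *label* $\beta\in\{0,1\}^\ell$ is the list $(\mu,\mu\beta_1,\dots,\mu\beta_\ell)$. It is *active* if $\mu>0$. Labels encode integer or dyadic vectors in a two's complement fixed-point format chosen in advance.

An inactive packet is a list of zeros, and its label plays no role.

**Lemma 2.** The following operations are max-affine, with length linear in the sizes of the labels and circuits involved.

* *Compute:* replace the label by its image under a Boolean circuit.
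* *Shrink:* given $\mu'\in[0,\mu]$, form $(\mu',\beta)$.
* *Join:* concatenate the labels of two packets of equal weight, or merge two packets of which at most one is active.
* *Read:* if the label encodes a vector $v$, form $\mu v$.

*Proof.* Negation is $\mu-\mu\beta_i$, and conjunction is $\min\{\mu\beta_i,\mu\beta_j\}$. Shrinking uses $\mu'\beta_i=\min\{\mu',\mu\beta_i\}$. Merging is entrywise addition. Reading is Horner's rule in base two. ∎

The next lemma interpolates on a triangulated grid, in the manner of the Lovász extension.

**Lemma 3 (splitting).** Let $g=2^{-K}$. A max-affine program of length $\mathrm{poly}(n,K)$ maps $x\in\mathbb R^n$ to packets $(\mu_l,w_l)$, $l=0,\dots,n$, with $w_l\in g\mathbb Z^n\cap[-1,1]^n$ and

$$\sum_l\mu_l=|x|,\qquad \sum_l\mu_lw_l=x,\qquad \big|w_l-x/|x|\big|\le g\ \text{ for active } l.$$

*Proof.* Put $r=|x|$. For each coordinate $i$ we maintain two packets $(a,e)$ and $(a',e')$ with $a+a'=r$ and $ae+a'e'=x_i$. We start from $((r-x_i)/2,-1)$ and $((r+x_i)/2,1)$.

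In one step, let $c=\min\{a,a'\}$. The first new packet is $(2c,(e+e')/2)$. It is obtained by shrinking both packets to weight $c$, joining, computing and doubling. The second new packet is the merger of $(a-c,e)$ and $(a'-c,e')$, at most one of which is active. Both identities are preserved.

If both new packets are active, so were both old ones, and the distance between the labels has halved. After $K+1$ steps, the active labels are multiples of $g$ at distance at most $g$, and $x_i/r$ is a convex combination of them.

Let $a_i,a_i'$ be the final weights for coordinate $i$. Using minima and maxima, sort $a_1,\dots,a_n$ into $t_1\le\dots\le t_n$, and put $t_0=0$ and $t_{n+1}=r$. Define

$$\mu_l=t_{l+1}-t_l,\qquad o_{il}=\min\{t_{l+1},a_i\}-\min\{t_l,a_i\}.$$

Then $o_{il}\in\{0,\mu_l\}$, $\sum_lo_{il}=a_i$ and $\sum_l(\mu_l-o_{il})=a_i'$. Shrink the two packets of coordinate $i$ to weights $o_{il}$ and $\mu_l-o_{il}$, and merge them. Concatenating over $i$ gives $(\mu_l,w_l)$ with the required properties. ∎

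### 3.2 The Method

Put $n=m+1$, $B_k=2^{nk}B$ and $\bar B=B_n$. For $1\le k\le n$ define

$$s_k(x)=\min\Big\{\max_{i\le k}|h_i^Tx| : h_1,\dots,h_k\in\mathcal H(B_k)\text{ independent}\Big\}.$$

This function is positively homogeneous and $\bar B$-Lipschitz in the maximum norm.

*Projections.* Let $W$ be spanned by $k$ independent vectors of $\mathcal H(\bar B)$. Apply (F2) to the reduced row echelon basis of $W$, with denominators cleared. The matrix $\Pi_W=U\,\mathrm{diag}(0_k,I_{n-k})\,U^{-1}$ is an integer projection onto $W^\perp$. It is computed in polynomial time and depends only on $W$.

Let $h_1,\dots,h_k\in\mathcal H(\bar B)$ be any basis of $W$. By Cramer's rule, every $z$ is within $n\bar B^{n}\max_i|h_i^Tz|$ of $W^\perp$ in the maximum norm. Also, $I-\Pi_W$ vanishes on $W^\perp$. We can therefore fix in advance a power of two $\Gamma=2^{\mathrm{poly}(L)}$ such that, for all such $W$, bases and $z$,

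$$|z-\Pi_Wz|\le\Gamma|z|,\qquad |z-\Pi_Wz|\le\Gamma\max_i|h_i^Tz|,\qquad s_n(z)\ge|z|/\Gamma. \tag{3}$$

*Parameters.* Put $\eta_n=1/\Gamma$. Stage $k=n-1,\dots,0$ uses

$$\xi=2^{-n-2}\eta_{k+1},\qquad\alpha=\frac{\xi}{8\bar B},\qquad g=\frac{\alpha}{4\Gamma},\qquad\eta_k=\frac\alpha{2\Gamma}.$$

All of these are powers of two with exponents bounded by $\mathrm{poly}(L)$.

*Marking.* Given a label $w$ at stage $k$, run LLL on the lattice $\{(h,B_kh^Tw/\xi):h\in\mathbb Z^n\}$. Let $h_1,\dots,h_k$ be the $h$-parts of the first $k$ basis vectors. Call $w$ *marked* if

$$h_i\in\mathcal H(B_{k+1})\quad\text{and}\quad|h_i^Tw|\le2^n\xi\qquad(i\le k),$$

and in that case let $W(w)$ be their span. At stage 0 every label is marked and $W(w)=\{0\}$.

If $s_k(w)\le\xi$, the lattice has $k$ independent vectors of norm at most $\sqrt2B_k$. By (F3), the first $k$ basis vectors then have norm at most $2^{n/2}B_k$, so $w$ is marked. Hence

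$$w\text{ unmarked}\ \Longrightarrow\ s_k(w)>\xi. \tag{4}$$

**Algorithm 1 (TFCDM).** Start with $x=p\oplus1$. For $k=n-1,\dots,0$:

1. Split $x$ into packets $(\mu_l,w_l)$ with accuracy $g$.
2. Put $v_l=\Pi_{W(w_l)}w_l$ if $w_l$ is marked, and $v_l=w_l$ otherwise.
3. Let $r'$ be the total marked weight. Put $e=\sum_l\mu_l(w_l-v_l)$ and $\rho=\min\{r',|e|/\alpha\}$.
4. Let $S_l$ be the total marked weight among indices at most $l$, with $S_{-1}=0$. Put $\nu_l=\min\{S_l,r'-\rho\}-\min\{S_{l-1},r'-\rho\}$.
5. Emit the packets $(\nu_l,v_l)$, and replace $x$ by $\tilde x=x-\sum_l\nu_lv_l$.

Note that $0\le\nu_l\le\mu_l$, that $\nu_l=0$ for unmarked labels, and that $\sum_l\nu_l=r'-\rho$. By Lemmas 2 and 3 and (F4), the algorithm is a max-affine program of length $\mathrm{poly}(L)$. Its case distinctions occur only inside Boolean circuits acting on labels.

**Lemma 4.** Suppose that stage $k$ starts with $x\ne0$ and $s_{k+1}(x)\ge\eta_{k+1}|x|$. Then every active emitted label conforms to $x$, and one of the following holds.

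(a) $\tilde x=0$, and some active emitted label is equivalent to $x$.

(b) $k\ge1$, $\tilde x$ is nonzero and equivalent to $x$, and $s_k(\tilde x)\ge\eta_k|\tilde x|$.

*Proof.* Put $r=|x|$, $u=x/r$ and $\tilde r=r-r'+\rho$. Let $W$ be the span of all $h\in\mathcal H(B_{k+1})$ with $|h^Tu|<\eta_{k+1}$. The hypothesis gives $\dim W\le k$.

The $k$ independent vectors found for an active marked label satisfy $|h_i^Tu|\le2^n\xi+\bar Bg<\eta_{k+1}$, so they span $W$. Thus all active marked labels use the same projection $\Pi=\Pi_W$.

*Direction of $\tilde x$.* We claim that

$$|\tilde x-\tilde ru|\le3\alpha\tilde r. \tag{5}$$

If $\rho=r'$, then no emitted packet is active, $\tilde x=x$ and $\tilde r=r$. Otherwise $|e|=\alpha\rho<\alpha r'$. The weighted mean $\bar w$ of the marked labels then satisfies $|\bar w-\Pi\bar w|=|e|/r'<\alpha$. Every active label is within $2g$ of $\bar w$. By (3), $|w_l-v_l|\le\alpha+2\Gamma g$, and therefore

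$$|v_l-u|\le2\alpha\qquad\text{for all active }l. \tag{6}$$

Now $\tilde x=\sum_l(\mu_l-\nu_l)v_l+e$, where the coefficients sum to $\tilde r$ and $|e|\le\alpha\tilde r$. This proves (5). In particular $|\tilde x|\le2\tilde r$, and $\tilde x=0$ exactly when $\tilde r=0$.

*Signs.* We may assume $\rho<r'$ here. Let $h\in\mathcal H(B)$. If $h\in W$, then $h^Tv_l=0$ for every active emitted label, and $h^T\tilde x=h^Tx$. If $h\notin W$, then $|h^Tu|\ge\eta_{k+1}>3\alpha\bar B$. In that case (6) shows that $h^Tv_l$ has the sign of $h^Tx$, and (5) shows the same for $h^T\tilde x$ when $\tilde r>0$.

So the emitted labels conform to $x$, and $\tilde x$ is equivalent to $x$ when $\tilde r>0$. When $\tilde r=0$, we have $h^Tx=h^T\tilde x=0$ for $h\in W$. The active emitted labels are then equivalent to $x$, and at least one exists because $x\neq0$. This is case (a). It always occurs at stage 0, where $r'=r$ and $e=0$.

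*The bound on $s_k$.* Let $k\ge1$ and $\tilde r>0$. If some active label is unmarked, (4) and (5) give

$$s_k(\tilde x)\ge\tilde r(\xi-\bar Bg-3\alpha\bar B)\ge\tilde r\xi/2\ge\alpha\tilde r/\Gamma.$$

Otherwise $\tilde r=\rho\le|e|/\alpha$ and $\tilde x-\Pi\tilde x=e$. Take independent $h_1,\dots,h_k\in\mathcal H(B_k)$. If all lie in $W$, they form a basis of $W$, and (3) gives $\max_i|h_i^T\tilde x|\ge|e|/\Gamma\ge\alpha\tilde r/\Gamma$. If some $h_i\notin W$, then

$$|h_i^T\tilde x|\ge\tilde r(\eta_{k+1}-3\alpha\bar B)\ge\alpha\tilde r/\Gamma.$$

In every case $s_k(\tilde x)\ge\alpha\tilde r/\Gamma\ge\eta_k|\tilde x|$. ∎

**Proposition 1.** A max-affine program of length $\mathrm{poly}(L)$, constructible in polynomial time, maps every $p\in\mathbb R^m$ to $M=(m+1)(m+2)$ packets $(\mu_j,v_j)$. The labels $v_j\in\mathbb Z^m$ have length $\mathrm{poly}(L)$, and $p=\sum_j\mu_jv_j$. If $p$ is feasible, then all active labels are feasible and

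$$y^*(p)=\sum_j\mu_jy^*(v_j),\qquad\|y^*(p)\|_1=\sum_j\mu_j\|y^*(v_j)\|_1. \tag{7}$$

If $p$ is strictly feasible, then some active label is strictly feasible.

*Proof.* By (3), the hypothesis of Lemma 4 holds at the first stage. It persists until case (a) occurs, which happens by stage 0. All later packets are inactive. Thus $p\oplus1$ is the sum of the emitted vectors $\nu_lv_l$, all active labels conform to it, and one is equivalent to it.

Divide each label by its grid size $g$ and multiply its weight by $g$. Then discard the last coordinate and apply Lemma 1. ∎

## 4 Test-free Suboptimal Method (TFSM)

A Boolean circuit can now solve (1) at each label and write $y^*(v_j)=G_j/q_j$, with $G_j$ an integer vector and $q_j$ a positive integer. By (7), it remains only to divide $\mu_j$ by $q_j$. The formula $\mu_j^2/(\mu_jq_j)$ is undefined for inactive packets. We first replace it by an approximation, and then determine the cost of dividing exactly.

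### 4.1 Strictly Feasible Right-hand Sides

For a feasible integer $v=b\oplus d$, let

$$\sigma(v)=\max\{\sigma\le1: Ay=b,\ Cy+\sigma\mathbf 1\le d\text{ for some }y\},$$

and let $y^\circ(v)$ attain this maximum. By (F1), we can compute in polynomial time a common denominator $q$ of $y^*(v)$, $y^\circ(v)$ and $\sigma(v)$. We also compute $G=qy^*(v)$ and $G^\circ=qy^\circ(v)$.

Fix $\ell=\mathrm{poly}(L)$ such that $q,\|G\|,\|G^\circ\|\le2^\ell$ for all feasible labels. Fix an integer $\kappa=2^{\mathrm{poly}(L)}$ with $\kappa\ge\max\{1,\|R\|,\|C\|\}$. Let $A^+$ be the pseudoinverse of $A$, which is rational.

**Algorithm 2 (TFSM).** The inputs are $p$ and $\epsilon$.

1. Run Algorithm 1. Append $q_j$, $G_j$, $G_j^\circ$ and the bit $[\sigma(v_j)>0]$ to each label.
2. Compute
$$\hat\sigma=2^{-\ell}\sum_j\mu_j[\sigma(v_j)>0],\qquad V=1+2^\ell\sum_j\mu_j,$$
$$t=\min\Big\{1,\frac{\epsilon}{5\kappa V^2}\Big\},\qquad\delta=\frac{t\hat\sigma}{\kappa M2^\ell}.$$
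3. Shrink packet $j$ to the weight $\hat\mu_j=\mu_j^2/(\mu_jq_j+\delta)$.
4. Form $\hat y=(1-t)\sum_j\hat\mu_jG_j+t\sum_j\hat\mu_jG_j^\circ$.
5. Return $y=\hat y+A^+(b-A\hat y)$.

**Theorem 1.** Algorithm 2 is a test-free program of length $\mathrm{poly}(L)$, constructible in polynomial time. For every strictly feasible $p\in\mathbb R^m$ and every $\epsilon>0$, it is defined and returns an $\epsilon$ primal solution $y$. Moreover $\|y-y^*(p)\|\le\epsilon$.

*Proof.* The bounds on length and construction time follow from Proposition 1, Lemma 2 and (F4). Some active label is strictly feasible, so $\hat\sigma>0$ and $\delta>0$. Hence every divisor is positive.

Put $y^*=y^*(p)$ and $y^\circ=\sum_j\mu_jy^\circ(v_j)$. A positive $\sigma(v_j)$ is at least $2^{-\ell}$, so $Ay^\circ=b$ and $Cy^\circ\le d-\hat\sigma\mathbf 1$. The point $\bar y=(1-t)y^*+ty^\circ$ therefore satisfies

$$A\bar y=b,\qquad C\bar y\le d-t\hat\sigma\mathbf 1.$$

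For an active packet,

$$0\le\frac{\mu_j}{q_j}-\hat\mu_j=\frac{\mu_j\delta}{q_j(\mu_jq_j+\delta)}\le\delta,$$

and for an inactive one $\hat\mu_j=0$. Thus Step 3 is a valid shrinking, and (7) gives $\|\hat y-\bar y\|\le M2^\ell\delta=t\hat\sigma/\kappa$.

Step 5 is the orthogonal projection onto $\{Ay=b\}$, a set containing $\bar y$. So $Ay=b$ and $\|y-\bar y\|\le t\hat\sigma/\kappa$. It follows that $Cy\le d$.

Each of $\|y^*\|$, $\|y^\circ\|$ and $\hat\sigma$ is at most $V$. Therefore $\|y\|\le2V$ and $\|y-y^*\|\le3tV\le\epsilon$. Finally,

$$J(y)-J^*(p)=\tfrac12(y-y^*)^TR(y+y^*)\le\tfrac92\kappa tV^2\le\epsilon.\qquad∎$$

**Remark 1.** With $t=\delta=0$ and the convention $0/0=0$, Algorithm 2 would return $y^*(p)$ for every feasible $p$. That convention amounts to $M$ tests for zero. The lower bounds below measure the cost of having no tests, and they do not apply when such tests are allowed.

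### 4.2 All Feasible Right-hand Sides

**Definition 6 (critical prime).** A prime $\pi$ is *critical* for $(A,C)$ if, for some feasible integer $v$, the affine hull of $Y(v)$ contains no rational point whose denominators are all prime to $\pi$. Let $N$ be the product of the critical primes.

The affine hull of $Y(v)$ is $\{y:E_Iy=v_I\}$, where $I$ is the set of rows tight on all of $Y(v)$. By Cramer's rule, every critical prime divides a nonzero minor of $E$. So $N$ is finite.

**Lemma 5.** Given a feasible integer $v$ and a rational $\gamma>0$, one can compute in polynomial time a rational point $F(v)\in Y(v)$ with

$$\|F(v)-y^*(v)\|_1\le\gamma\|y^*(v)\|_1,$$

such that every prime factor of its denominators divides $2N$.

*Proof.* If $y^*(v)=0$, return 0. Otherwise, find the set $I$ and a relative interior point of $Y(v)$ by linear programming. A convex combination of this point with $y^*(v)$ gives a relative interior point $y'$, of polynomial length, within half the allowed error.

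By (F2), write $E_IU=[H\ \ 0]$. In the coordinates $z=U^{-1}y$, the affine hull fixes the first $\mathrm{rank}(E_I)$ coordinates and leaves the others free. Since $U^{-1}$ is integer, every prime in the reduced denominator of a fixed coordinate is critical.

Round the free coordinates of $U^{-1}y'$ to multiples of $2^{-K}$, and multiply by $U$. The slacks of $y'$ outside $I$ are positive rationals of polynomial length. So a polynomially large $K$ preserves feasibility and the error bound. ∎

The next lemma divides exactly by a label. It runs the computation of a large multiple $D$ with quotients held as real numbers and remainders held as bits.

**Lemma 6 (exact division).** Let the integer $D\ne0$ be computed from 1 by $s$ operations $+,-,\times$. There is a max-affine program of length $(s+1)\,\mathrm{poly}(\ell)$ that maps the packet $(\mu,q)$ to $\mu/q$ whenever $1\le q\le2^\ell$ and $q$ divides $D$. It maps an inactive packet to 0.

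*Proof.* Let $c_0=1,c_1,\dots,c_s=D$ be the computation. Write $c_i=qQ_i+\rho_i$ with $0\le\rho_i<q$. Then $Q_0=[q=1]$, and

$$\begin{aligned}c_i=c_a\pm c_b&\ \Longrightarrow\ Q_i=Q_a\pm Q_b+\lfloor(\rho_a\pm\rho_b)/q\rfloor,\\ c_i=c_ac_b&\ \Longrightarrow\ Q_i=c_bQ_a+\rho_aQ_b+\lfloor\rho_a\rho_b/q\rfloor.\end{aligned}\tag{8}$$

A Boolean circuit of size $(s+1)\,\mathrm{poly}(\ell)$ computes $Q_0$, all remainders and all floor terms from $q$. Append them to the label.

We compute $z_i=\mu Q_i$ by induction, using (8) multiplied by $\mu$. The floor terms are read from the packet. The product $c_bz_a$ is allowed because $c_b$ is computed without the inputs.

It remains to form $\rho_az_b$. We have $|z_b|\le|c_b|\mu$, so each bit $\beta$ of $\rho_a$ satisfies

$$\beta z_b=\max\big\{-|c_b|\,\mu\beta,\ \min\{z_b,\ |c_b|\,\mu\beta\}\big\}.$$

Horner's rule then gives $\rho_az_b$ in $O(\ell)$ instructions. Since $q$ divides $D$, the output $z_s/D$ equals $\mu/q$. For an inactive packet all $z_i$ vanish. ∎

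Conversely, all denominators in the slopes of a short program at one point divide powers of a single integer that is cheap to compute.

**Lemma 7.** Let a test-free program of length $T$ compute $\Phi$, and let it be defined at $p_0\in\{0,1\}^m$. There is an integer $D\neq0$ with $\tau(D)\le5T+1$ such that, for every $v\in\mathbb Z^m$, the derivative

$$\Phi'(p_0;v)=\lim_{t\downarrow0}\frac{\Phi(p_0+tv)-\Phi(p_0)}t$$

exists and has all coordinates in $\mathbb Z[1/D]$.

*Proof.* Run the program at $p_0$, and write each value $z$ as an unreduced fraction $a_z/b_z$. The inputs cost one operation in total, namely $0=1-1$. Each arithmetic instruction costs at most four operations $+,-,\times$ on numerators and denominators. A maximum copies the fraction of the larger operand, and this choice is fixed because $p_0$ is fixed.

For a quotient $z=u/w$ we have $b_z=b_ua_w$, so all $b_z$ are nonzero. Let $D$ be their product. Then $\tau(D)\le5T+1$. The ring $\mathbb Z[1/D]$ contains every value at $p_0$, and also the reciprocal $b_w/a_w$ of every divisor.

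By continuity, the program is defined near $p_0$. One-sided derivatives along $v$ propagate by

$$(u\pm w)'=u'\pm w',\qquad(uw)'=u'w+uw',\qquad(u/w)'=\frac{u'-(u/w)w'}{w}.$$

The derivative of $\max\{u,w\}$ is one of $u'$ and $w'$. The inputs have integer derivatives, so by induction all derivatives lie in $\mathbb Z[1/D]$. ∎

**Theorem 2.** Let $N$ be the product of the critical primes of $(A,C)$.

(a) Suppose that a test-free program is defined, and returns a point of $Y(p)$, at every feasible $p$. Then its length is at least $(\tau^*(N)-1)/5$. For a max-affine program it suffices to assume this at strictly feasible $p$.

(b) For every $\epsilon\in(0,1]$ there is a max-affine program of length at most

$$(1+\tau^*(N))\cdot\mathrm{poly}(L,\log(1/\epsilon))$$

that returns, at every feasible $p$, a point $y\in Y(p)$ with $J(y)\le(1+\epsilon)J^*(p)$.

*Proof.* (a) Apply Lemma 7 at the feasible input $p_0=0$. Let $\pi$ be critical, with witness $v$ and affine hull $\{E_Iy=v_I\}$. For $t>0$ we have $Y(tv)=tY(v)$, so $E_I\Phi(tv)=tv_I$. Hence $E_I\Phi'(0;v)=v_I$.

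The affine hull thus has a point with coordinates in $\mathbb Z[1/D]$, which forces $\pi$ to divide $D$. So $N$ divides $D$, and $\tau^*(N)\le5T+1$.

A max-affine program is defined and continuous everywhere. Every feasible $b\oplus d$ is the limit of the strictly feasible inputs $b\oplus(d+t\mathbf 1)$. This gives the last assertion of (a).

(b) Choose a power of two $\gamma\ge\epsilon2^{-\mathrm{poly}(L)}$ with $\gamma\sqrt{n_y\|R\|\|R^{-1}\|}\le\epsilon/3$. Run Algorithm 1, and apply Lemma 5 to each label. Write $F(v_j)=G_j/q_j$ with least common denominator $q_j\le2^\ell$, where now $\ell=\mathrm{poly}(L,\log(1/\epsilon))$.

Let $D$ be a multiple of $N$ attaining $\tau^*(N)$. For every active packet, $q_j$ divides $(2D)^\ell$, and computing this power costs $O(\log\ell)$ further operations. Lemma 6 gives $\mu_j/q_j$. Shrink packet $j$ to this weight, read $G_j$, and add the results. The output is exactly

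$$y=\sum_j\mu_jF(v_j).$$

It lies in $Y(p)$ because $p=\sum_j\mu_jv_j$. By (7), $\|y-y^*(p)\|_1\le\gamma\|y^*(p)\|_1$. Hence $\|y\|_R\le(1+\epsilon/3)\|y^*(p)\|_R$, and so $J(y)\le(1+\epsilon)J^*(p)$. ∎

**Remark 2.** If $E$ is totally unimodular, then $N=1$. The program in (b) then has polynomial length and is constructible in polynomial time, for every $R$. More generally, if all minors of $E$ are at most $\Delta$ in absolute value, then $N$ divides $\Delta!$. The bound $\tau(k!)\le\sqrt k\,\mathrm{poly}(\log k)$ (Strassen, 1976; see Cheng, 2004) then gives length $\sqrt\Delta\,\mathrm{poly}(L,\log(1/\epsilon))$.

### 4.3 Exactness and Factorials

**Theorem 3.** The following statements are equivalent.

1. Factorials are ultimately easy.
2. Every problem (1) has a max-affine program of length $\mathrm{poly}(L)$ that returns $y^*(p)$ at every feasible $p$.
3. Every problem (1) has a test-free program of length $\mathrm{poly}(L)$ that is defined, and returns $y^*(p)$, at every strictly feasible $p$.
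4. Every problem (1) has a test-free program of length $\mathrm{poly}(L)$ that is defined, and returns some point of $Y(p)$, at every feasible $p$.

*Proof.* (1 ⇒ 2) Use the construction in Theorem 2(b) with $F=y^*$. The denominators are at most $2^\ell$ with $\ell=\mathrm{poly}(L)$, so they divide $(2^\ell)!$. Apply Lemma 6 to a nonzero multiple $D$ of $(2^\ell)!$ with $\tau(D)\le\mathrm{poly}(\ell)$. By (7), the output is $y^*(p)$.

Statement 2 clearly implies statements 3 and 4. For the remaining implications we use the following observation:

$$\text{if all primes up to }2^n\text{ divide }D\neq0,\text{ then }\tau^*(k!)\le\tau(D)+n\text{ for }k\le2^n. \tag{9}$$

Indeed, every prime exponent in $k!$ is below $2^n$, so $n$ squarings of $D$ give a multiple of $k!$.

Put $\omega_0=1$ and $\omega_i=2^{i-1}$ for $1\le i\le n$. As $S$ ranges over the subsets of $\{1,\dots,n\}$, the number $q_S=1+\sum_{i\in S}\omega_i$ takes every value in $\{1,\dots,2^n\}$. Both families below have $L=\mathrm{poly}(n)$.

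(3 ⇒ 1) Take variables $y_0,\dots,y_n$, the matrix $R=\mathrm{diag}(2^n/\omega_i)$, the equation $\sum_iy_i=b$, and box constraints $C=I\oplus(-I)$. Let $p_0\in\{0,1\}^m$ encode

$$b=0,\qquad y\ge-\mathbf 1,\qquad y_0\le1,\qquad y_i\le0\quad(i\ge1).$$

This input and all nearby inputs are strictly feasible, and $y^*(p_0)=0$.

Let $v$ raise $b$ by 1 and raise the upper bound of $y_i$ by $\omega_i$ for $i\in S$. For $0<t\le1$, the optimizer at $p_0+tv$ is

$$y_i=t\omega_i/q_S\quad(i\in S\cup\{0\}),\qquad y_i=0\quad\text{otherwise}.$$

To verify the KKT conditions, take $\theta=-2^nt/q_S$ and the multiplier $2^nt/q_S$ on the upper bounds outside $S\cup\{0\}$.

The derivative of $y_0$ along $v$ is therefore $1/q_S$. By Lemma 7, $1/q\in\mathbb Z[1/D]$ for all $q\le2^n$, where $\tau(D)\le\mathrm{poly}(n)$. So every prime up to $2^n$ divides $D$, and (9) gives statement 1.

(4 ⇒ 1) Take $R=I$, the equation $\sum_{i=0}^n\omega_iy_i=b$, and upper bounds on $\pm y_i$ and $\pm(y_i-y_0)$ for $i\ge1$. Let the integer vector $v$ encode $b=1$ together with

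$$|y_i-y_0|\le0,\ \ |y_i|\le1\quad(i\in S),\qquad|y_i-y_0|\le1,\ \ |y_i|\le0\quad(i\notin S).$$

Then $Y(v)$ is a single point with $y_0=1/q_S$. So every prime up to $2^n$ is critical. Theorem 2(a) and (9) give statement 1. ∎

**Corollary 1.** If the statements of Theorem 3 fail, then $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$. If they hold, then for infinitely many $X$ a Boolean circuit of size $\mathrm{poly}(\log X)$ factors the product of two independent, uniformly random primes up to $X$ with probability at least $1/2$.

*Proof.* The first claim is the theorem of Shub and Smale. The second follows an idea of Lipton (1994).

Let $D$ be a nonzero multiple of $(2^n)!$ with $\tau(D)\le\mathrm{poly}(n)$. List the primes in increasing order, counting $+1$ for each divisor of $D$ and $-1$ for each other prime. The running total is positive up to $2^n$ and eventually negative. So for some $X>2^n$, exactly half of the primes up to $X$ divide $D$.

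With probability $1/2$, exactly one of the two random primes $\pi,\pi'$ divides $D$. That prime is $\gcd(D,\pi\pi')$, which is found by running the computation of $D$ modulo $\pi\pi'$. ∎

**Remark 3.** Hertrich and Loho (2024) ask whether some piecewise linear function computable in polynomial time needs superpolynomially many neurons. The programs in statement 2 are ReLU networks with polynomially many neurons, although their weights are exponentially long. A neuron lower bound superpolynomial in $L$ for the solution maps of (1) would therefore prove the Shub–Smale hypothesis.

## 5 Random Constraint Matrices

The experiments in [FS] use box constraints and $n_y/2$ random equations. We show that the obstruction of Theorem 2 is typical for dense problems of this shape, when the bounds are part of the input and the matrix entries have enough bits.

**Proposition 2.** Let $n=n_y\ge4$ be even, and let $C=I\oplus(-I)$. Let $A$ be an $(n/2)\times n$ matrix whose entries are independent and uniform on $2^{3n}$ consecutive integers. With probability $1-O(n2^{-n/3})$, every prime $\pi\le2^{n/3}$ is critical.

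*Proof.* By the Schwartz–Zippel lemma, all maximal minors of $A$ are nonzero except with probability at most $n2^{-2n}$.

A prime $\pi$ dividing a nonzero maximal minor $\det A_S$ is critical. Indeed, some column of $A_S^{-1}$ has a denominator divisible by $\pi$. Let $b$ be the corresponding unit vector. Use the bounds to force $y_i=0$ outside $S$, and take large integer bounds on $S$. The feasible set is then a single point, equal to that column on $S$.

Fix $\pi$. The reduction of $A$ modulo $\pi$ is within total variation $n^2\pi2^{-3n}$ of uniform, so consider a uniform matrix over $\mathbb F_\pi$. If its first $n-1$ columns have a vanishing maximal minor, we are done. Otherwise their subsets of size $n/2-1$ span

$$K=\binom{n-1}{n/2-1}\ge\frac{2^{n-1}}{n+1}$$

distinct hyperplanes. The last column lies in each of them with probability $1/\pi$, and these events are pairwise independent. By Chebyshev's inequality, it misses all of them with probability at most $\pi/K$. Summing over $\pi\le2^{n/3}$ proves the claim. ∎

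For such matrices, Theorem 2(a) and (9) show that a program returning feasible points at all feasible inputs has length at least

$$\big(\tau^*(\lfloor2^{n/3}\rfloor!)-n-1\big)/5.$$

Theorem 1 still gives polynomial length on the strictly feasible inputs.

**Remark 4.** For variants of (2) there is also an unconditional consequence. In a max-affine program, the derivatives in Lemma 7 lie in the ring generated by the constant multipliers and the reciprocals of the divisors. If the program always returns feasible points, $N$ must divide the product of their denominators. For the matrices above, Chebyshev's estimate for primes gives $\log N=\Omega(2^{n/3})$. So step sizes, momentum coefficients and preconditioners of polynomial bit length cannot guarantee feasibility in a preset subexponential number of iterations.

## 6 Conclusion

For test-free programs, the three questions suggested by [FS] have the following answers.

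* With a Slater point, a feasible solution of any guaranteed suboptimality is obtained in a preset number of operations, polynomial in the size of the matrices alone.
* Without a Slater point, the cost of feasibility with relative suboptimality $\epsilon$ is $1+\tau^*(N)$, up to a factor polynomial in $L$ and $\log(1/\epsilon)$.
* With a Slater point, exact optimality is superpolynomially more expensive than guaranteed suboptimality in the worst case if and only if the Shub–Smale hypothesis holds.

The polynomials involved have high degree, and we do not propose these programs as practical solvers. Lengths count exact operations, and the constants in Theorem 2(b) can be exponentially long. The lower bounds do not cover arbitrary real constants or square roots. Extending them to those settings, and finding a short version of Algorithm 2, remain open.

## References

[FS] *On feasible solutions with guaranteed suboptimality for QP* (the source paper).

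[VEF] *Virtual extended formulations from efficient optimization* (2026). arXiv:2612.21167.

Abdi A, Cornuéjols G, Guenin B, Tunçel L (2024) Dyadic linear programming and extensions. Math Program.

Alekseev Y, Grigoriev D, Hirsch EA, Tzameret I (2020) Semi-algebraic proofs, IPS lower bounds, and the τ-conjecture: can a natural number be negative? STOC.

Cheng Q (2004) On the ultimate complexity of factorials. Theor Comput Sci 326.

Cui B, Li H, Miao X (2026) Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

Díaz M, Izquierdo Lehmann P, Lu H, Yang J (2026) Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

Frank A, Tardos É (1987) An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7.

Giselsson P, Rantzer A (2014) On feasibility, stability and performance in distributed model predictive control. IEEE Trans Autom Control 59.

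Granot F, Skorin-Kapov J (1990) Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. Math Program 46.

Griewank A (2013) On stable piecewise linearization and generalized algorithmic differentiation. Optim Methods Softw 28.

Hertrich C, Loho G (2024) Neural networks and (virtual) extended formulations. arXiv:2411.03006.

Hertrich C, Sering L (2024) ReLU neural networks of polynomial size for exact maximum flow computation. Math Program; arXiv:2102.06635.

Kannan R, Bachem A (1979) Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM J Comput 8.

Karg B, Lucia S (2020) Efficient representation and approximation of model predictive control laws via deep learning. IEEE Trans Cybern; arXiv:1806.10644.

Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. USSR Comput Math Math Phys 20.

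Lenstra AK, Lenstra HW, Lovász L (1982) Factoring polynomials with rational coefficients. Math Ann 261.

Lipton RJ (1994) Straight-line complexity and integer factorization. ANTS-I.

Lupu D, Necoara I (2024) Exact representation and efficient approximations of linear model predictive control laws via HardTanh type deep neural networks. arXiv:2401.05076.

Patrinos P, Bemporad A (2014) An accelerated dual gradient-projection algorithm for embedded linear model predictive control. IEEE Trans Autom Control 59.

Rubagotti M, Patrinos P, Bemporad A (2014) Stabilizing linear model predictive control under inexact numerical optimization. IEEE Trans Autom Control 59.

Schrijver A (1986) *Theory of Linear and Integer Programming.* Wiley.

Shub M, Smale S (1995) On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". Duke Math J 81.

Strassen V (1976) Einige Resultate über Berechnungskomplexität. Jahresber Dtsch Math-Ver 78.
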